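# Cross-Dock Trailer Scheduling with Workforce Constraints: Iteration Bounds Linear in the Size of the Best Discretization

Claude

*Autonomous unpublished manuscript*

Dynamic discretization discovery (DDD) schedules trailers and dock workers by solving a sequence of integer programs over partial time-expanded networks. Ojha and Erera proved that $T+1-\Phi$ iterations suffice, where $T$ is the horizon and $\Phi$ is the number of distinct arrival times. By changing the refinement rule, we replace this bound with $\max\{1,k^*\}$. Here $k^*\le T+1-\Phi$ is the least number of time points that, added to the arrival times, guarantee termination in one iteration. No logarithmic or horizon-dependent factor remains. Moreover, the lower bound after $k$ iterations is at least that of the best network with $k$ added points. The networks have size linear in $k$ and polynomial in the instance dimensions, but choosing them takes time exponential in $k$. A second rule takes time polynomial in $k$ and the input length and keeps $O(nk)$ points for $n$ trailers. Its iteration bound is larger by a factor polynomial in $\log(k+1)$ and the number of distinct arrival and processing times. We also give valid inequalities under which $k^*$ is bounded independently of the horizon. Finally, linear order is optimal among deterministic rules that use networks of polynomial size and learn which trailer has which processing time only from earlier solutions. All results assume that the integer programs are solved exactly.

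**Key words:** cross-docking, trailer scheduling, dynamic discretization discovery, iteration complexity

## 1. Introduction

A less-than-truckload terminal must empty its inbound trailers early enough for outbound loads to leave on time. Doors and workers are both scarce, and the time needed for a trailer depends on its door and on the size of its team. Ojha and Erera (2023) call the resulting problem XDTS-W. Their DDD algorithm solves a relaxation on a few time points, repairs the solution, and adds the completion times that the relaxation rounded down.

Their convergence theorem (their Theorem 3) allows $T+1-\Phi$ iterations, enough to generate the complete network one time point at a time. DDD is used in the expectation that a much smaller network proves optimality, and that bound does not improve when such a network exists. We show that the number of iterations can be bounded by the size $k^*$ of the smallest such network, without knowing its size or its time points.

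The contributions are as follows.

1. We give a rule that stops within $\max\{1,k^*\}$ iterations. For every $k$, its first $k$ iterations match the lower bound of the best $k$ added points (Theorem 1). The rule takes exponential time.
2. We give a polynomial-time rule whose network size and iteration count exceed $k^*$ by factors with no explicit dependence on the horizon (Theorem 2).
3. We add inequalities to the relaxation that bound $k^*$ in terms of the instance dimensions alone (Theorem 3). Without them, $k^*$ can be $T-1$ with two trailers.
4. We show that the original rule can need order $T$ iterations to obtain a bound that one added point provides (Proposition 1). We also show that linear order in $k^*$ is optimal for a class of rules containing both of ours (Theorem 4).

Table 1 lists the bounds. They count iterations and time points, and we make no claim about practical running times.

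**Table 1.** Bounds for $n$ trailers and $P$ distinct processing times, with $k=\max\{1,k^*\}$, $B=3(\Phi+1)P$ and $\nu\le\Phi+P$.

| Rule | Iterations | Time points per network | Time to choose a network |
|---|---|---|---|
| Ojha and Erera | $T+1-\Phi$ | $T+1$ | polynomial |
| Algorithm 1, $b=B^4$ | $k$ | $\Phi+4B^4nk$ | exponential in $k$ |
| Algorithm 1, $b=B$ | $4k$ | $\Phi+4Bnk$ | exponential in $k$ |
| Algorithm 1, $b=2$ | $4k\lceil\log_2B\rceil$ | $\Phi+8nk$ | exponential in $k$ |
| Algorithm 2 | $O(k\min\{\log(T+1),\ \nu^3+\nu^2\log(k+1)\})$ | $\Phi+8nk$ | polynomial in $k$ and the input length |

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 develops the algorithms. Section 5 presents worst-case instances, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

**Dynamic Discretization Discovery.** Boland et al. (2017) introduced DDD for service network design. Marshall et al. (2021) and Van Dyk and Koenemann (2023) obtained smaller relaxations from interval-based and arc-dependent networks. Riedler et al. (2017) refine time buckets for resource-constrained project scheduling. Our problem, basic relaxation and repair step are those of Ojha and Erera (2023).

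**Choice of Time Points.** The closest work on refinement is Helber, Bachtler, and Wüllner (2026). For service network design, they compute a minimum discretization that fixes all conflicts observed so far. They also review earlier attempts to remove time points, including a result of Van Dyk that naive removal can cycle. Their criterion concerns past conflicts, while ours compares the whole run with the best network for the instance. We know of no published DDD iteration bound that is linear in the size of that network.

**Techniques.** Theorem 1 uses the halving method of online learning (Barzdin and Freivalds 1972, Littlestone 1988). Theorem 2 combines iterative reweighting (Littlestone 1988, Clarkson 1995, Brönnimann and Goodrich 1995) with the decomposition of Frank and Tardos (1987). Restricting positions to sums of item sizes is familiar from normal patterns in cutting problems (Herz 1972). Theorem 3 uses the representation of schedules by partial orders (Bartusch, Möhring, and Radermacher 1988). The new ingredient is that *any* network can be replaced, with no loss in size or strength, by one from a family whose cardinality is bounded independently of the horizon.

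## 3. Cross-dock Trailer Scheduling with Workforce Constraints

### 3.1. Problem Description

There are $n$ trailers, a set $U$ of unloading doors, a set $M$ of team sizes, and $Q$ workers. Trailer $i$ arrives at time $r_i\ge0$ and takes time $\rho_u^{im}\ge1$ at door $u$ with $m$ workers. It carries freight for the loading doors in $D_i$, and loading door $\ell$ has deadline $d_\ell$. All data are integers. Let $R$ be the set of arrival times and $\mathcal P$ the set of processing times, and put
$$\Phi=|R|,\qquad P=|\mathcal P|,\qquad \nu=|R\cup\mathcal P|,\qquad B=3(\Phi+1)P.$$

A *schedule* $x$ gives each trailer a door $u_i$, a team size $m_i$ and a start time $s_i\ge r_i$. Write $p_i=\rho_{u_i}^{im_i}$ and $C_i=s_i+p_i$. The complete network admits only assignments with $C_i\le T$, and we impose this in every model. The cost is
$$f(x)=\sum_\ell\max\Big\{0,\ \max_{i:\,\ell\in D_i}C_i-d_\ell\Big\}.$$

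A set of trailers is *compatible* if its members use distinct doors and at most $Q$ workers in total. A schedule is *feasible* if $\{i:s_i\le t<C_i\}$ is compatible for every $t$. We assume that a feasible schedule exists and write $z^*$ for the optimal cost. Allowing real start times does not change $z^*$, because rounding all starts down to integers preserves feasibility.

### 3.2. Models over Partial Networks

A *grid* is a finite set $\mathcal T$ with $R\subseteq\mathcal T\subseteq[0,T]$. It supplies the time points at every door. Let $\lfloor t\rfloor_{\mathcal T}$ be the last grid point at or before $t$. A trailer that starts at a grid point occupies the arc from $s_i$ to $e_i=\lfloor C_i\rfloor_{\mathcal T}$. We call $(e_i,C_i]$ its *gap*. A gap contains no grid point, and it is nonempty exactly when the arc is short.

The *basic model* is XDTS-W-LB of Ojha and Erera. It minimizes $f(x)$ over schedules that start all trailers in $\mathcal T$ and satisfy
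$$\{i:s_i\le t<e_i\}\ \text{ is compatible for every }t\in\mathcal T.\tag{1}$$

A trailer with $e_j=s_j$ appears in none of these constraints, so it can be placed in the middle of another trailer's arc. The *strengthened model* prevents this by also requiring that
$$\{j\}\cup\{i:s_i<s_j<e_i\}\ \text{ is compatible for every trailer }j.\tag{2}$$

No new variables are needed. Let $x_{ut}^{im}$ be the binary assignment variables, and let $\mathcal A^\circ_{ut}$ contain the assignments at door $u$ whose arcs begin strictly before $t$ and end strictly after $t$. Given (1), condition (2) is expressed by
$$\sum_m x_{ut}^{jm}+\sum_{\mathcal A^\circ_{ut}}x_{ut'}^{im}\le1\quad\forall j,u,t,\qquad\quad \sum_{u,m}m\,x_{ut}^{jm}+\sum_u\sum_{\mathcal A^\circ_{ut}}m\,x_{ut'}^{im}\le Q\quad\forall j,t.$$

Unless a model is named, every statement below holds for either one. We call the schedules admitted by the model *relaxed solutions*, and write $LB(\mathcal T)$ for its optimal value.

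### 3.3. Upper Bounds and Sufficient Networks

A *plan* of a relaxed solution consists of its doors, its teams, and an order of the trailers at each door. Whenever $i$ precedes $j$ at a door, we require $s_i\le s_j$ in the basic model and $e_i\le s_j$ in the strengthened model. Sorting lexicographically by $(s_i,e_i)$ always gives a plan. Let $UB(\pi)$ be the least cost of a feasible schedule that follows plan $\pi$, or $\infty$ if there is none. The worker dispatch model of Ojha and Erera computes this value once the horizon is imposed.

An *iteration* on $\mathcal T$ obtains any optimal relaxed solution $x$ and any plan $\pi$ of $x$, and records the bounds $f(x)$ and $UB(\pi)$. The algorithm stops when its best lower and upper bounds agree.

**Definition 1.** A finite set $S\subseteq[0,T]$ is *sufficient* if $UB(\pi)=f(x)$ for every optimal relaxed solution $x$ on $R\cup S$ and every plan $\pi$ of $x$. The least size of a sufficient set is $k^*$.

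The grid $\{0,\dots,T\}$ has no short arcs, so $k^*\le T+1-\Phi$. Since $T\notin R$, also $\max\{1,k^*\}\le T+1-\Phi$.

## 4. Solution Methodology

A relaxed solution carries information about every grid on which it could not have occurred. Section 4.1 makes this precise, and Section 4.2 reduces the number of grids that need to be considered. Sections 4.3 and 4.4 give the algorithms, and Section 4.5 bounds $k^*$.

### 4.1. Moving Solutions Between Networks

A relaxed solution *escapes* a set $S$ if none of its gaps contains a point of $S$.

**Lemma 1.** *Let $x$ be a relaxed solution on some grid that escapes a finite set $S\subseteq[0,T]$. Rounding its start times down to $R\cup S$ gives a relaxed solution $y$ on $R\cup S$ with $f(y)\le f(x)$. Every plan of $x$ is a plan of $y$.*

*Proof.* See Appendix 7.1.

A feasible schedule is a relaxed solution with empty gaps on the grid of all its arrival, start and completion times. Hence $LB(\mathcal T)\le z^*$ for every grid. This recovers Theorem 2 of Ojha and Erera and shows that (2) is valid.

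### 4.2. Anchored Sets

A finite set $A\subseteq[0,T]\setminus R$ is *anchored* if each of its points equals $t+p$ for some $t\in R\cup A$ and $p\in\mathcal P$.

**Lemma 2.** *For every finite $S\subseteq[0,T]$ there is an anchored set $A$ with $|A|\le|S|$ such that every relaxed solution on $R\cup A$ escapes $S$.*

*Proof.* See Appendix 7.2.

**Lemma 3.** *For $K\ge1$, there are fewer than $B^K$ anchored sets of size at most $K$.*

*Proof.* See Appendix 7.3.

For an integer $k\ge1$, we say that a run has *met target $k$* when both of the following hold:

- Its best lower bound is at least $LB(R\cup S)$ for every $S\subseteq[0,T]$ with $|S|\le k$.
- If $k^*\le k$, it has stopped with an optimal schedule.

A run that has stopped has met every target.

**Lemma 4.** *A run has met target $k$ once every anchored set of size at most $k$ has been escaped by the solution of some iteration.*

*Proof.* See Appendix 7.4.

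### 4.3. A DDD Algorithm with Linearly Many Iterations

Suppose that finitely many points of $[0,T]$ carry nonnegative weights with total $W$. For $j=1,\dots,q$, let $t_j$ be the first point at which the cumulative weight reaches $jW/q$. The *$q$-quantile grid* is $R\cup\{t_1,\dots,t_q\}$, or $R$ if $W=0$. An interval containing no grid point has weight at most $W/q$. Therefore
$$\text{the gaps of any relaxed solution on this grid have total weight at most }nW/q.\tag{3}$$

**Algorithm 1** (with integer parameter $b\ge2$). For $K=4,8,16,\dots$, run the following stage.

1. Let $\mathcal H$ be the family of anchored sets of size at most $K$.
2. Give each point $t$ the weight $|\{A\in\mathcal H:t\in A\}|$.
3. Perform an iteration on the $bnK$-quantile grid, and stop if the best bounds agree.
4. Delete from $\mathcal H$ every set that the solution escapes. If $\mathcal H\ne\emptyset$, return to Step 2.

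**Theorem 1.** *For every $k\ge1$, Algorithm 1 meets target $k$ within $4k\lceil\log_bB\rceil$ iterations, each using at most $\Phi+4bnk$ time points. If $b=B^4$, it meets target $k$ within $k$ iterations. In particular, it then finds and certifies an optimal solution of XDTS-W within*
$$\max\{1,k^*\}\ \le\ T+1-\Phi$$
*iterations.*

*Proof.* See Appendix 7.5.

The algorithm is not given $k$ or $k^*$. Its grids are subsets of $\{0,\dots,T\}$ but need not be nested. Maintaining $\mathcal H$ by enumeration takes $B^{O(K)}$ arithmetic operations, up to polynomial factors. This work does not solve the scheduling problem in advance: the rule never reads the deadlines, the shipments or $Q$, and it uses the table of processing times only through the set $\mathcal P$ and the solutions returned.

### 4.4. Refinement in Polynomial Time

To avoid enumeration, we put weights on individual points. This requires a searchable set that contains all small anchored sets.

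**Lemma 5.** *For each $K\ge1$ there is a nonempty set $V_K\subseteq[0,T]$ of rational numbers that contains every anchored set of size at most $K$ and satisfies*
$$\log_2|V_K|=O(\Lambda_K),\qquad \Lambda_K=\min\{\log_2(T+1),\ \nu^3+\nu^2\log_2(K+1)\}.$$
*Its cardinality, its element of a given rank, and the number of its elements at or below a given rational number can be computed in polynomial time.*

*Proof.* See Appendix 7.6.

**Algorithm 2.** For $K=4,8,16,\dots$, give every point of $V_K$ weight one, and repeat the following steps $4K\lceil\log_2|V_K|\rceil+1$ times.

1. Perform an iteration on the $2nK$-quantile grid, and stop if the best bounds agree.
2. Double the weight of each point of $V_K$ that lies in a gap of the solution.

**Theorem 2.** *For every $k\ge1$, Algorithm 2 meets target $k$ within $O(k\Lambda_k)$ iterations, each using at most $\Phi+8nk$ time points. Apart from solving the lower-bound and worker dispatch models, these iterations take time polynomial in $k$ and the input length.*

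*Proof.* See Appendix 7.7.

Both algorithms discard time points between iterations. The theorem shows that this can be done without cycling while the network size stays within a factor $O(n)$ of the smallest sufficient one.

### 4.5. The Effect of the Added Inequalities

**Theorem 3.** *The value of $k^*$ for the strengthened model is at most its value for the basic model, and it is at most $\Phi\binom{n+P}{P}$.*

*Proof.* See Appendix 7.8.

With (2), the bounds of Theorems 1 and 2 are therefore bounded by functions of $n$, $\Phi$ and $P$ alone.

Theorems 1–3 use only that the cost cannot increase when trailers start earlier with the same doors and teams. They therefore also cover the variant with unloading deadlines and weighted late shipments (Tadumadze et al. 2019) treated in Section 7 of Ojha and Erera.

## 5. Worst-Case Instances

The *original rule* starts from the grid $R$ and, after each iteration, adds $C_i$ for every short arc. The next result shows that its bound has the right order in $T$, for two separate reasons.

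**Proposition 1.**

*(a) For every $T\ge2$ there is an instance with two trailers for which the basic model has $k^*\ge T-1$. The original rule needs at least $(T-1)/2$ iterations on it.*

*(b) For arbitrarily large $T$ there is an instance with $O(\log T)$ trailers and a point $t$ such that $LB(R\cup\{t\})=z^*=1$. In either model, for a suitable choice among optimal relaxed solutions, the original rule has lower bound $0$ for $(T-1)/3$ iterations.*

*Proof.* See Appendix 7.9.

In (a), the strengthened model has $k^*\le6$ by Theorem 3. In (b), Algorithm 1 with $b=B^4$ obtains the bound $z^*$ in its first iteration, and Algorithm 2 obtains it in $O(\log T)$ iterations.

Call a deterministic rule *oblivious* if it chooses each grid using only $n$, $T$, $R$, $\mathcal P$ and the outputs of earlier iterations. These outputs include the processing times in the returned solutions. The original rule and both of our rules are oblivious.

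**Theorem 4.** *For each positive integer $c$ there is a constant $\gamma$ such that the following holds for all sufficiently large $k$. For every oblivious rule there are an instance with $\Phi=1$ and $n,P,k^*\le\gamma k$, and a choice of optimal relaxed solutions, for which either one of the first $k$ grids has more than $k^c$ points or the first $k$ lower bounds are all below $z^*$.*

*Proof.* See Appendix 7.10.

Thus an oblivious rule whose networks have size polynomial in $n$, $P$ and $k^*$ cannot guarantee $o(k^*)$ iterations. Theorem 1 is optimal in this class up to a constant factor.

## 6. Conclusion and Future Directions

We have replaced the size of the complete network in the convergence theorem for XDTS-W by the size of the smallest sufficient network. The bound has no further factor when refinement may take exponential time. With polynomial-time refinement it carries the factor $\Lambda_k$, and we have not been able to remove that factor. Whether a polynomial-time rule can stop in $O(k^*)$ iterations on networks of polynomial size remains open. It would also be useful to test inequalities (2) and the reweighting rule on terminal data.

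## 7. Appendix

### 7.1. Proof of Lemma 1

Put $\mathcal S=R\cup S$, $s_i'=\lfloor s_i\rfloor_{\mathcal S}$ and $e_i'=\lfloor s_i'+p_i\rfloor_{\mathcal S}$. Since $r_i\le s_i'\le s_i$, the new start times define a schedule $y$ with $f(y)\le f(x)$.

The gap $(e_i,C_i]$ misses $S$ by assumption, and it misses $R$ because $R$ belongs to every grid. As $e_i'\in\mathcal S$ and $e_i'\le C_i$, we get $e_i'\le e_i$. A point of $\mathcal S$ that exceeds $s_j'$ also exceeds $s_j$. Hence, for all $i,j$,
$$s_j'<e_i'\quad\Longrightarrow\quad s_j<e_i.\tag{4}$$

Let $t\in\mathcal S$, and suppose that $J=\{i:s_i'\le t<e_i'\}$ is nonempty. By (4), $\max_{j\in J}s_j<\min_{i\in J}e_i$. So $J$ is contained in the set (1) for $x$ at time $\max_{j\in J}s_j$, and is compatible.

If $s_i'<s_j'<e_i'$, then $s_i<s_j$ by monotonicity of rounding, and $s_j<e_i$ by (4). Thus (2) passes from $x$ to $y$.

Finally, $s_i\le s_j$ implies $s_i'\le s_j'$, and $e_i\le s_j$ implies $e_i'\le s_j'$ by (4). Plans are therefore preserved in both models. □

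### 7.2. Proof of Lemma 2

Start with $G=R$ and process the points $s\in S$ in increasing order. If $G\cup(G+\mathcal P)$ meets $[s,T]$, put the least point of the intersection into $G$, where it may already be present. At the end, let $A=G\setminus R$. This set is anchored, and $|A|\le|S|$.

Take a relaxed solution on $G$, a trailer $i$, and a point $s\in S$ with $s\le C_i$. We must show that $s\le e_i$. This is clear if $s\le s_i$.

Suppose that $s_i<s$. All points inserted while or after processing $s$ are at least $s$, so $s_i$ already belonged to $G$ when $s$ was processed. Then $C_i=s_i+p_i\in[s,T]$ was a candidate at that step. The chosen point therefore lies in $[s,C_i]$, which gives $e_i\ge s$. □

### 7.3. Proof of Lemma 3

Let $A$ be anchored with $|A|\le K$. Visit the points of $R\cup A$ in increasing order. At point $t$, write one bit for each $p\in\mathcal P$, in a fixed order. The bit is 1 if $t+p$ belongs to $A$ and has not yet been reported.

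Each point of $A$ is reported exactly once, during a visit to a smaller point. A decoder who knows $R$ and $\mathcal P$ therefore always knows the next point to visit, and the string determines $A$. Pad the string with zeros to length $N=(\Phi+K)P$. It has at most $K$ ones, so the number of possible strings is at most
$$\sum_{j=0}^K\binom Nj\le\Big(\frac{\mathrm eN}{K}\Big)^K\le\big(\mathrm e(\Phi+1)P\big)^K<B^K.\qquad\square$$

### 7.4. Proof of Lemma 4

Let $|S|\le k$, and take $A$ from Lemma 2. Some iteration returned a solution $x$ that escapes $A$, together with a plan $\pi$. Lemma 1 moves $x$ to $R\cup A$. The resulting solution escapes $S$, so Lemma 1 moves it on to a relaxed solution $y$ on $R\cup S$. The plan $\pi$ is a plan of $y$, and
$$LB(R\cup S)\le f(y)\le f(x)\le z^*.$$
This proves the first requirement.

If $k^*\le k$, choose $S$ sufficient. Then $LB(R\cup S)=z^*$, since every upper bound is at least $z^*$. Hence $y$ is optimal on $R\cup S$, and $UB(\pi)=f(y)=f(x)=z^*$. The algorithm stops at the iteration that returned $x$. □

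### 7.5. Proof of Theorem 1

In stage $K$, the total weight is at most $K|\mathcal H|$. Each set that survives an iteration has a point in a gap, and so contributes at least one to the weight of the gaps. By (3), the number of survivors is at most
$$\frac{nK|\mathcal H|}{bnK}=\frac{|\mathcal H|}{b}.$$
By Lemma 3, the stage has at most $\lceil K\log_bB\rceil$ iterations. When it ends, either the algorithm has stopped or every anchored set of size at most $K$ has been escaped.

Let $K$ be the first of $4,8,16,\dots$ with $K\ge k$. By Lemma 4, target $k$ is met by the end of stage $K$. Either $K=4$ or $K<2k$, so every grid up to then has at most $\Phi+bnK\le\Phi+4bnk$ points. The number of iterations is at most
$$(4+8+\dots+K)\lceil\log_bB\rceil=(2K-4)\lceil\log_bB\rceil\le4k\lceil\log_bB\rceil.$$

For $b=B^4$, stage $K'$ has at most $K'/4$ iterations. The total is then at most $K/2-1\le k$. Taking $k=\max\{1,k^*\}$ gives the last statement. □

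### 7.6. Proof of Lemma 5

Anchored sets consist of integers, so $\{0,\dots,T\}$ is one choice. We construct a second choice and use the smaller of the two.

Let $w\in\mathbb Z^\nu$ list the elements of $R\cup\mathcal P$, and put $H=K+1$ and $\varepsilon=1/(4H)$. A point of an anchored set of size at most $K$ is an arrival time plus at most $K$ processing times. It thus equals $a\cdot w$ for an integer vector $a$ with $\|a\|_1\le H$.

We use Proposition 1.39 of Lenstra, Lenstra, and Lovász (1982). Given $\alpha\in\mathbb Q^\nu$ and a rational $\varepsilon\in(0,1)$, it finds in polynomial time an integer $q$ and a vector $v\in\mathbb Z^\nu$ with
$$\|q\alpha-v\|_\infty\le\varepsilon,\qquad 1\le q\le2^{\nu(\nu+1)/4}\varepsilon^{-\nu}.$$

Following Frank and Tardos (1987), set $w^1=w$. While $w^j\ne0$, put $\mu_j=\|w^j\|_\infty$ and apply the proposition to $w^j/\mu_j$ to obtain $q_j$ and $v^j$. Then define
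$$\lambda_j=\mu_j/q_j,\qquad w^{j+1}=w^j-\lambda_jv^j.$$
We have $\|v^j\|_\infty\le q_j$ and $\mu_{j+1}\le\varepsilon\lambda_j\le\varepsilon\mu_j$.

A coordinate of $w^j/\mu_j$ equal to $0$ or $\pm1$ becomes zero in $w^{j+1}$. The process therefore ends after $h\le\nu$ steps, with $w=\sum_{j\le h}\lambda_jv^j$. The denominators in $w^{j+1}$ divide $q_1\cdots q_j$, so all numbers have polynomial length.

Define
$$V=\Big\{\sum_{j\le h}c_j\lambda_j:\ c_j\in\mathbb Z,\ |c_j|\le Hq_j\Big\}.$$
Taking $c_j=a\cdot v^j$ shows that $V$ contains $a\cdot w$ whenever $a$ is integral and $\|a\|_1\le H$. Also,
$$\log_2|V|\le\sum_{j\le h}\log_2(2Hq_j+1)=O(\nu^3+\nu^2\log_2H).$$

For every $j$,
$$\sum_{i>j}2Hq_i\lambda_i=2H\sum_{i>j}\mu_i\le\frac{2H\varepsilon}{1-\varepsilon}\,\lambda_j<\lambda_j.$$
Hence distinct coefficient vectors give distinct numbers, and numerical order agrees with lexicographic order. An element of given rank is found by mixed-radix expansion, and ranks are found by binary search. The second choice is $V\cap[0,T]$, which contains $0$ and consists of consecutive ranks of $V$. □

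### 7.7. Proof of Theorem 2

Consider stage $K$. By (3), the gaps carry at most a fraction $1/(2K)$ of the total weight. After $j$ iterations, the total is therefore at most $|V_K|\,\mathrm e^{j/(2K)}$.

Suppose that an anchored set $A$ with $|A|\le K$ has not been escaped in these $j\ge1$ iterations. Since $A\subseteq V_K$, one of its points has been doubled at least $j/K$ times. Thus $2^{j/K}\le|V_K|\,\mathrm e^{j/(2K)}$, and
$$j\le\frac{\ln2}{\ln2-1/2}\,K\log_2|V_K|\le4K\log_2|V_K|.$$
The stage is longer than this. Unless the algorithm stops first, every such $A$ is escaped during the stage.

By Lemma 4, target $k$ is met by the end of the first stage with $K\ge k$. Since $K\le4k$, the grids have at most $\Phi+8nk$ points. Summing the stage lengths gives $O(k\Lambda_k)$ iterations.

After $j$ iterations of a stage, the weights are constant on each of at most $2nj+1$ blocks of consecutive ranks, and they are integers at most $2^j$. We store these blocks. By Lemma 5, quantiles and updates then take polynomial time. □

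### 7.8. Proof of Theorem 3

Let $S$ be sufficient for the basic model. Both models then have value $z^*$ on $R\cup S$. An optimal solution of the strengthened model is optimal for the basic model, and its plans are also plans in the basic model. Hence $S$ is sufficient for the strengthened model.

For the second claim, let $\mathcal T$ contain all numbers in $[0,T]$ that equal an arrival time plus at most $n$ processing times, with repetitions allowed. Then $|\mathcal T|\le\Phi\binom{n+P}{P}$. Let $x$ be an optimal solution of the strengthened model on $\mathcal T$, with plan $\pi$.

List the trailers lexicographically by $(s_i,e_i)$, breaking ties consistently with $\pi$. Write $i\to j$ if $i$ is listed before $j$ and $e_i\le s_j$. This relation includes all door orders in $\pi$. In list order, define
$$\sigma_j=\max\big(\{r_j\}\cup\{\sigma_i+p_i:i\to j\}\big).$$

Each $\sigma_i+p_i$ is an arrival time plus at most $n$ processing times. We claim that $\sigma_j\le s_j$. By induction, if $i\to j$, then $\sigma_i+p_i\le C_i\le T$. So $\sigma_i+p_i$ is a grid point, and $\sigma_i+p_i\le e_i\le s_j$. This proves the claim. The start times $\sigma$ thus define a schedule that follows $\pi$ and costs at most $f(x)$.

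To check feasibility, let $J$ be a set of trailers in process at a common time under $\sigma$, and let $j$ be its last member in the list. No two members are related by $\to$, so $s_i\le s_j<e_i$ for every other $i\in J$. There are two cases.

- If $e_j>s_j$, then $J$ is compatible by (1) at time $s_j$.
- If $e_j=s_j$, then every other $i\in J$ has $s_i<s_j$, since equality would place $i$ after $j$ in the list. So $J$ is compatible by (2).

Therefore $z^*\le UB(\pi)\le f(x)\le z^*$, and $\mathcal T$ is sufficient. □

### 7.9. Proof of Proposition 1

**(a)** Use one door, one worker, and one loading door with deadline $T-1$. Two trailers arrive at time $0$, with processing times $T-1$ and $1$. Then $z^*=1$.

Fix $t\in\{1,\dots,T-1\}$. On the grid $\{0,\dots,T\}\setminus\{t\}$, start the first trailer at $0$ and the second at $t-1$. The second arc has length zero, so (1) holds. The cost is $0$, and all gaps lie in $(t-1,t]$.

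By Lemma 1, every grid that misses $(t-1,t]$ has lower bound $0$. A grid with lower bound $1$ therefore needs at least $T-1$ positive points. The original rule adds at most two per iteration.

**(b)** Let $h\ge1$, $N=2^h$, $T=3N+1$, $M=\{1\}$ and $Q=n=2h+2$. Each trailer has its own loading door.

Two *main trailers* share one unloading door and have processing time $T+1$ elsewhere. The first has arrival time $0$, processing time $N+1$ and deadline $2N$. The second has arrival time $N$, processing time $2N$ and deadline $3N$.

The remaining trailers have deadline $T$, and we give each a separate unloading door. There are $h$ *markers*, with processing time $1$ and arrival times $N-1,\dots,N-h$. There are also $h$ *helpers*, with arrival time $0$ and processing times $2^g$ for $g=0,\dots,h-1$.

Processing the main trailers consecutively from time $0$ costs $1$. On $R\cup\{N+1\}$, a solution of cost $0$ would start the first main trailer before $N$ and the second at $N$. Both would then appear in (1) at time $N$. Thus $LB(R\cup\{N+1\})=z^*=1$.

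We now describe a run of the original rule. Put $t_j=N-j$ for $1\le j\le N$. In iteration $j$, start the main trailers at $t_j$ and $N$, and start the markers on arrival. For each $j$ with $h<j\le N$, let helper $g$ start at $2^{g+1}\lfloor t_j/2^{g+1}\rfloor$ in iteration $j-g-1$. In all other iterations it starts at $0$.

These start times are available when needed. The points $t_1,\dots,t_h$ are arrival times. For $j>h$, helper $h-1$ starts at $0$ in iteration $j-h$. After helper $g$ has acted, both its start and its completion time are in the grid, and one of them is $2^g\lfloor t_j/2^g\rfloor$. By downward induction on $g$, the point $t_j$ is in the grid before iteration $j$.

Markers and helpers always finish by $N$. Before iteration $j$, the only possible grid points above $N$ are therefore $3N$ and $2N+1-j'$ with $j'<j$. All of them exceed $2N+1-j$, the completion time of the first main trailer. Its arc thus ends at $N$, and both (1) and (2) hold. Each of these $N=(T-1)/3$ solutions has cost $0$ and is optimal for its grid. □

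### 7.10. Proof of Theorem 4

**The instances.** Put $\eta=c+1$, $\beta=2^k$ and $T=3\eta\beta$. There are $2k$ unloading doors and one loading door with deadline $T-1$. All trailers arrive at $0$, $M=\{1\}$, and $Q=n$.

There are $2k-1$ *fillers*, each with processing time $T-1$ at every door, and $\eta$ pairs of *test trailers*. At door $u$, the two members of pair $g$ take times
$$\beta+2^{j(u,g)}\qquad\text{and}\qquad 2\beta-2^{j(u,g)},\qquad j(u,g)\in\{0,\dots,k-1\}.$$
At each door, the test times exceed $\beta$ and sum to $T$.

For $u>k$, fix $j(u,g)=u-k-1$. Then $\mathcal P$ is the same whatever exponents are used at doors $1,\dots,k$. We have $P\le2k+1$ and $n=2k-1+2\eta$.

**A small sufficient set.** Let $S$ consist of $T-1$, the multiples of $\beta$ in $(0,T]$, and the positive subset sums of the test times at each door. Then $|S|\le1+3\eta+2k\cdot4^\eta$.

Consider a relaxed solution on $\{0\}\cup S$. Each filler must start by time $1$, so its arc runs from $0$ to $T-1$. Each test trailer starts before $T-1$, and its arc has positive length because its processing time exceeds $\beta$. By (1), the fillers occupy $2k-1$ distinct doors, and all test trailers use the remaining door with disjoint arcs.

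Take the test trailers in order of start time. By induction, each arc ends no earlier than the sum of the processing times up to and including that trailer, because this sum is a grid point. So the last test trailer finishes at $T$, and the cost is $1$.

Every plan of this solution is realized at cost $1$ by processing the test trailers without idle time. Hence $z^*=1$ and $S$ is sufficient. This gives $n,P,k^*\le\gamma k$ for a constant $\gamma$ that depends only on $c$.

**The adversary.** In iteration $u\le k$, the rule presents a grid $\mathcal T$. If $|\mathcal T|>k^c$, fix all remaining exponents arbitrarily, and the theorem holds.

Otherwise, consider the numbers $t=\eta\beta+\sum_{j\in E}2^j$ for the $\eta$-element sets $E\subseteq\{0,\dots,k-1\}$. They are distinct integers, and $\binom k\eta>k^c$ for large $k$. So some $E$ gives an interval $(t-1,t]$ that misses $\mathcal T$. Use the elements of this $E$ as the exponents at door $u$.

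On the grid $\{0,\dots,T\}\setminus\{t\}$, start the fillers at $0$ at the other doors. At door $u$, process the first members of the pairs consecutively from $0$, and the second members consecutively from $t-1$. The last of the first members completes at $t$, so its arc ends at $t-1$. The arcs at door $u$ are therefore disjoint, and (1) and (2) hold. The cost is $0$, and the only nonempty gap is $(t-1,t]$.

Lemma 1 now gives a relaxed solution on $\mathcal T$ of cost $0$, which the solver returns. This solution and its upper bound do not depend on the exponents at doors $u+1,\dots,k$. The answers are thus consistent with the final instance, and the first $k$ lower bounds are all $0<z^*$. □
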